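# Behavioral pricing of energy swing options in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract** The seller of a swing option looks for the lowest strike price at which the own portfolio remains acceptable, given the buyer's optimal reaction to that price. Gross and Pflug studied this bilevel problem on a scenario tree, with a risk neutral buyer, constant local volume bounds and ties resolved in favor of the seller. They proved that a Newton-type method terminates, but gave no bound on the effort. We show that their problem can be solved exactly in time polynomial in the length of its rational data. On a tree with $N$ decision nodes, the buyer's value has at most $3N$ kinks as a function of the strike price. If the normalized global volume bounds are integers, we determine the largest possible number of kinks exactly, for every tree. At most $6N+1$ linear programs for the seller then yield all acceptable strike prices. We also prove a polynomial bound for the Newton-type iteration with basic dual solutions, and show that it can need $N$ iterates. If ties are resolved against the seller, pricing is NP-hard already for three stages.

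## 1 Introduction

### 1.1 Swing options and their strike price

A swing option allows its holder to buy energy repeatedly at a fixed strike price. Each order is subject to local bounds, and the total is subject to global bounds. The seller usually cannot replicate such a contract and has to judge it together with the rest of the portfolio.

The risk added by the contract depends on how it is exercised, and this depends on the strike price. Finding the lowest acceptable price is therefore a bilevel problem, with the seller at the upper level [UL] and the buyer at the lower level [LL]. A higher price may induce an exercise pattern that is harder to hedge. Hence the acceptable prices need not form an interval, and bisection does not apply.

### 1.2 Earlier work on the behavioral pricing problem

The problem goes back to Broussev and Pflug [2]. Kovacevic and Pflug [7] survey it and discuss solution methods, in particular duality gap penalties. Gross and Pflug [6] include the seller's portfolio and propose a Newton-type method. Their main result [6, Proposition 4] is that it reaches the optimal price in finitely many steps. The method traces the solutions of the parametric [LL] program, and the authors point out that a parametric linear program may have exponentially many.

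The fact that the seller sets only one price does not settle the matter. Sugishita and Carvalho [12] show that bilevel linear programming, and a pricing variant of it, remain NP-complete with a single upper level variable. For the buyer's problem alone, Bardou, Bouthemy and Pagès [1] describe the dependence of the value on the global bounds, at a fixed strike price. We know of no earlier polynomial bound for the behavioral pricing problem.

### 1.3 Contribution and structure of the article

For the model of [6], recalled in Sect. 2, we replace finite termination by the following results. Here $N$ is the number of decision nodes of the scenario tree.

- The buyer's set of optimal strategies changes at no more than $3N$ strike prices. For integer normalized global bounds $L\le U$, the exact maximum is the number of nodes in the last $U-L$ decision stages (Theorem 1 in Sect. 3).
- The optimal price and the whole set of acceptable prices can be computed in polynomial time. The buyer's response need not be unique (Theorem 2 in Sect. 4).
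- The Newton-type iteration is itself polynomial if it uses basic dual solutions and takes all optimal responses into account (Theorem 3 in Sect. 4).

Sect. 5 shows that the Newton-type iteration can need $N$ iterates, and that the tie-breaking rule cannot be reversed in Theorem 2 unless P = NP.

Several tools are borrowed. The exchange argument in Proposition 1 is that of Topkis [13], and Proposition 2 is essentially the finite tree case of [1, Theorem 2]. Counting kinks by means of monotone solutions is familiar from parametric minimum cuts [4]. Enumerating the follower's responses to a single price is familiar from toll setting [8]. The contraction estimate in Theorem 3 is due to Radzik [9]. The new steps are the potential in Sect. 3.2, which gives the exact count, and the linearization of the seller's problem in Sect. 4.2.

## 2 The behavioral pricing problem

### 2.1 Preliminaries: trees and cumulative consumption

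The scenario tree has root $0$ and stages $0,\dots,T$. Its leaves all lie at stage $T$ and form the set $\mathcal S$ of scenarios. A node $n$ has probability $p_n>0$, spot price $S_n$, predecessor $n-$ and set of successors $n+$. The set $\mathcal N_s$ consists of the nodes on the path to $s\in\mathcal S$, without the root.

Orders are placed one stage before delivery. The *decision nodes* are therefore those at stages $0,\dots,T-1$. They form a set $\mathcal D$ with $N=|\mathcal D|$ elements, and $\mathcal E\subseteq\mathcal D$ denotes those at stage $T-1$. We write $M(d)$ for the number of nodes at stages $T-d,\dots,T-1$, so that $M(0)=0$ and $M(T)=N$.

For $n\in\mathcal D$, let $y_n$ be the amount ordered and put

$$F_n=\frac1{p_n}\sum_{m\in n+}p_mS_m,\qquad q_n=q_{n-}+y_n,\qquad q_{0-}=0 .$$

A strategy is described equally well by $y$ or by the cumulative consumption $q$. In statements about running time, all data are rational and the tree is listed explicitly.

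### 2.2 The buyer's problem

Let $0\le y^{(l)}<y^{(u)}$, and assume that

$$Y=\{y:\ y^{(l)}\le y_n\le y^{(u)}\ \ \forall n\in\mathcal D,\quad y^{(L)}\le q_e\le y^{(U)}\ \ \forall e\in\mathcal E\}$$

is not empty. At strike price $k$ the buyer solves

$$V(k)=\max_{y\in Y}\ \sum_{n\in\mathcal D}p_n(F_n-k)\,y_n. \tag{1}$$

The set of solutions is denoted by $Y^\star(k)$. The function $V$ is convex and piecewise affine. We call its kinks the *critical strikes* and write $B$ for their number. They split the real line into $2B+1$ *cells*, namely $B$ single points and $B+1$ open intervals.

Suppose that $y$ is optimal at some point of an open cell. Its objective value is an affine minorant of $V$ that touches $V$ there, so it equals $V$ on the closure of the cell. Hence on each cell $I$ the set $Y^\star(k)$ is a fixed face $Y_I$ of $Y$, and

$$Y_I\subseteq Y^\star(k)\qquad\forall k\in\bar I. \tag{2}$$

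### 2.3 The seller's problem

In scenario $s$ the contract pays the seller

$$\zeta_s(k,y)=k\,q_{s-}-(Cy)_s,\qquad (Cy)_s=\sum_{n\in\mathcal N_s}S_n\,y_{n-}.$$

The remaining portfolio pays $\Pi x$, where the decisions $x$ satisfy $Ax\le b$. Acceptability is measured by the average value-at-risk $AV@R_\alpha$ with $0<\alpha\le1$. With $p=(p_s)_{s\in\mathcal S}$, the representation of [10] gives the best attainable level as

$$\Psi(\zeta)=\max_{x,a,z}\Big\{a-\tfrac1\alpha p^Tz:\ a\mathbf 1-\Pi x-z\le\zeta,\ Ax\le b,\ z\ge0\Big\}. \tag{3}$$

We assume that $\Psi(0)$ is finite. Then $\Psi$ is finite everywhere, concave and nondecreasing.

As in [6, Remark 4], a price is acceptable if at least one optimal response of the buyer is acceptable. For a threshold $\rho$ and a lower bound $k_1$ on the price, put

$$\Phi(k)=\max_{y\in Y^\star(k)}\Psi(\zeta(k,y)),\qquad \mathcal K=\{k\ge k_1:\Phi(k)\ge\rho\}.$$

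The *behavioral pricing problem* is to find $k^\star=\min\mathcal K$, or to report that $\mathcal K$ is empty.

## 3 The buyer's reaction to the strike price

Replacing $y_n$ by $(y_n-y^{(l)})/(y^{(u)}-y^{(l)})$ changes $V$ by a positive factor and an affine function, so it preserves the critical strikes. In this section and in Sect. 4.1 we therefore use the constraints

$$0\le q_n-q_{n-}\le1\quad\forall n\in\mathcal D,\qquad L\le q_e\le U\quad\forall e\in\mathcal E. \tag{4}$$

The *normalized global bounds* are

$$L=\max\Big\{0,\frac{y^{(L)}-Ty^{(l)}}{y^{(u)}-y^{(l)}}\Big\},\qquad U=\min\Big\{T,\frac{y^{(U)}-Ty^{(l)}}{y^{(u)}-y^{(l)}}\Big\},$$

and they satisfy $0\le L\le U\le T$.

### 3.1 Monotonicity and integrality

For a decision node $n$ at stage $t$, let $h(n)=T-t$, and let $\mathcal D_n$ consist of $n$ and its descendants in $\mathcal D$. Let $P(n,r,k)$ be the buyer's problem on $\mathcal D_n$ with entry level $q_{n-}=r$. That is, we maximize $\sum_{m\in\mathcal D_n}p_m(F_m-k)(q_m-q_{m-})$ subject to the constraints (4) for the nodes of $\mathcal D_n$. This problem is feasible exactly if $L-h(n)\le r\le U$, and only such levels are considered below.

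**Proposition 1** *Problem $P(n,r,k)$ has a componentwise greatest solution $\bar q(n,r,k)$. It is nondecreasing in $r$ and nonincreasing in $k$. Moreover, for each open cell $I$, all strategies in $Y_I$ have the same totals $(q_e)_{e\in\mathcal E}$.*

*Proof* We have $\sum_{m\in\mathcal D_n}p_my_m=\sum_{e\in\mathcal E\cap\mathcal D_n}p_e(q_e-r)$. Up to a term depending only on $r$ and $k$, the objective is therefore

$$f_k(q)=\sum_{m\in\mathcal D_n}c_mq_m-k\sum_{e\in\mathcal E\cap\mathcal D_n}p_eq_e,$$

with coefficients $c_m$ independent of $r$ and $k$.

Let $r\le r'$ and $k\ge k'$. Let $q$ solve $P(n,r,k)$ and let $q'$ solve $P(n,r',k')$. The constraints (4) are preserved by componentwise minima and maxima. Thus $q\wedge q'$ is feasible for the first problem and $q\vee q'$ for the second. By linearity,

$$\big[f_k(q\wedge q')-f_k(q)\big]+\big[f_{k'}(q\vee q')-f_{k'}(q')\big]=(k-k')\sum_{e\in\mathcal E\cap\mathcal D_n}p_e\,(q_e-q'_e)^+ . \tag{5}$$

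Both brackets are nonpositive and the right side is nonnegative. Hence all three vanish, and $q\vee q'$ solves the second problem.

For $r=r'$ and $k=k'$, this shows that the compact solution set is closed under maxima, so it has a greatest element. In general it gives $\bar q(n,r,k)\le\bar q(n,r',k')$.

Finally, take $k>k'$ in an open cell $I$. Any two strategies $q,q'$ in $Y_I$ are optimal at both prices. The right side of (5) vanishes, so $q_e\le q'_e$ for all $e\in\mathcal E$. Interchanging the two strategies gives equality. □

We abbreviate $\bar q(k)=\bar q(0,0,k)$. The variables in $\mathcal D_n$ interact with the others only through $q_{n-}$. Consequently,

$$\bar q_m(k)=\bar q_m\big(n,\bar q_{n-}(k),k\big)\qquad\forall m\in\mathcal D_n. \tag{6}$$

We need the following form of the bang-bang theorem of [1], and include a short proof.

**Proposition 2** *If $L$, $U$ and $r$ are integers, then $\bar q(n,r,k)$ is integral. For arbitrary $L$ and $U$ we have $V=\int_0^1V_\theta\,d\theta$, where $V_\theta$ is the value function for the global bounds $\lfloor L+\theta\rfloor$ and $\lfloor U+\theta\rfloor$.*

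*Proof* For $0\le\theta<1$, put $q^\theta_m=\lfloor q_m+\theta\rfloor$. This rounding preserves the local constraints and any integer entry level. It replaces the global bounds by their rounded values, and $\int_0^1q^\theta d\theta=q$.

It follows that $V\le\int_0^1 V_\theta\,d\theta$. Conversely, the average of solutions of the finitely many rounded problems satisfies (4), which gives the reverse inequality.

For integer data, all roundings of $\bar q$ are feasible and their average is optimal. Hence almost all of them are optimal. For $\theta$ close to $1$ they equal $\lceil\bar q\rceil$. As $\bar q$ is the greatest solution, $\bar q=\lceil\bar q\rceil$. □

### 3.2 The number of critical strikes

For integer bounds, these two propositions give $B\le(U-L)|\mathcal E|$, since some total $\bar q_e$ drops at each critical strike. This bound can be of order $N^2$, because a change near the root is counted once for every node of $\mathcal E$ that it affects. We avoid this by subtracting from each total a part inherited from earlier stages.

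Put $D=U-L$, and let $\tau_h(r)$ be the point of the interval $[L,\,U-\min\{h,D\}]$ nearest to $r$. For $n\in\mathcal D$ and $e\in\mathcal E\cap\mathcal D_n$, define

$$\psi_{n,e}(k)=\bar q_e(k)-\tau_{h(n)}\big(\bar q_{n-}(k)\big). \tag{7}$$

Although this is a difference of two nonincreasing functions, it is still monotone.

**Proposition 3** *Let $L$ and $U$ be integers. Then $\psi_{n,e}$ is nonincreasing and takes values in $\{0,1,\dots,\min\{h(n),D\}\}$.*

*Proof* The values are integers by Proposition 2. Write $h=h(n)$. If $h\ge D$, then $\psi_{n,e}=\bar q_e-L$, and the claim follows from (4) and Proposition 1.

Let $h<D$, and consider

$$g(r,k)=\bar q_e(n,r,k)-\tau_h(r),\qquad L-h\le r\le U .$$

This function is nonincreasing in $k$. On each of the intervals $[L-h,L]$ and $[U-h,U]$ the function $\tau_h$ is constant, so $g$ is nondecreasing in $r$ there.

For $r\in[L,U-h]$, the local constraints imply the global ones. Hence $\bar q_e(n,r,k)-r$ does not depend on $r$ in this interval. Since $\tau_h(r)=r$ there, neither does $g$.

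Thus $g$ is nondecreasing in $r$ on its whole domain. By (6) we have $\psi_{n,e}(k)=g(\bar q_{n-}(k),k)$, which is nonincreasing in $k$. The bounds on its values follow from

$$\tau_h(r)\le\max\{r,L\}\le\bar q_e(n,r,k)\le\min\{r+h,U\}\le\tau_h(r)+h. \qquad\square$$

**Theorem 1** *Let $L\le U$ be the normalized global bounds of Problem (1).*

(a) *If $L$ and $U$ are integers, then $B\le M(U-L)\le N$.*

(b) *For every tree, all node probabilities and all integers $0\le L\le U\le T$, there are spot prices with $B=M(U-L)$.*

(c) *For arbitrary $L$ and $U$, we have $B\le3M(\lceil U-L\rceil)\le3N$.*

*Proof* (a) Mark one successor of every node in $\mathcal D\setminus\mathcal E$. Following the marked successors partitions $\mathcal D$ into paths. A path $(n,e)$ starts at an unmarked node $n$, ends at a node $e\in\mathcal E$, and has $\min\{h(n),D\}$ nodes in the last $D$ decision stages. By Proposition 3, the potential

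$$\Theta(k)=\sum_{\text{paths }(n,e)}\psi_{n,e}(k)$$

takes values in $\{0,1,\dots,M(D)\}$.

Suppose that $\Theta(k)=\Theta(k')$. All summands are nonincreasing, so each has the same value at $k$ and $k'$. We show that $\bar q_e(k)=\bar q_e(k')$ for every path $(n,e)$, by induction on the stage of $n$.

If $n$ is the root, this follows from (7), because $q_{0-}=0$. Otherwise, let $n'$ be the marked successor of $n-$, and let $e'$ be the end of the path through $n-$ and $n'$. That path starts at an earlier stage than $n$, so $\bar q_{e'}(k)=\bar q_{e'}(k')$ by induction. The nodes $n$ and $n'$ have the same predecessor, and $h(n)=h(n')=:h$. Therefore

$$\bar q_{e'}=\psi_{n',e'}+\tau_h(\bar q_{n-}),\qquad \bar q_e=\psi_{n,e}+\tau_h(\bar q_{n-}).$$

In the first identity both summands are nonincreasing, by Propositions 3 and 1. Their sum agrees at $k$ and $k'$, so $\tau_h(\bar q_{n-})$ agrees at $k$ and $k'$. The second identity now gives $\bar q_e(k)=\bar q_e(k')$.

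At a noncritical price $k$, the slope of $V$ is $-\sum_{e\in\mathcal E}p_e\bar q_e(k)$. Different open cells have different slopes. Choosing one point in each therefore gives $B+1$ different values of $\Theta$, and so $B\le M(D)$.

(b) Put $F_n=3$ in the first $L$ decision stages and $F_n=0$ in the next $T-U$. In the last $D$ decision stages choose pairwise different values $F_n\in(1,2)$. These values are realized by the spot prices $S_m=F_{m-}$.

For $k\in(1,2)$, ordering one unit exactly when $F_n>k$ satisfies the global constraints. Hence $V(k)=\sum_np_n(F_n-k)^+$ on $(1,2)$, and this function has $M(D)$ kinks there.

(c) The pair $(\lfloor L+\theta\rfloor,\lfloor U+\theta\rfloor)$ takes at most three values for $\theta\in[0,1)$, and its entries differ by at most $\lceil U-L\rceil$. By Proposition 2, every kink of $V$ is a kink of one of the corresponding functions $V_\theta$. Now apply (a). □

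## 4 Polynomial algorithms for the behavioral pricing problem

We use two standard facts [11]. Rational linear programs can be solved in polynomial time. Their basic solutions and finite optimal values have encoding length polynomial in that of the program.

### 4.1 Computing the critical strikes

Theorem 1 applies to every subtree. We can therefore run the usual backward recursion for all strike prices at once, passing piecewise affine functions up the tree. Carlson and Eppstein [3] use this device for parametric subtree problems.

**Proposition 4** *Given the numbers $p_n$ and $F_n$, the function $V$ and all critical strikes can be computed with $O(T^2N\log(N+1))$ arithmetic operations and comparisons, on numbers of polynomial length.*

*Proof* By Proposition 2 it suffices to treat at most three problems with integer bounds and to form a weighted sum of their value functions. So let $L$ and $U$ be integers. Let $W_n(r,k)$ be the value of $P(n,r,k)$, where $r$ is a feasible integer level between $0$ and the stage of $n$. By integrality,

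$$W_n(r,k)=\max_{\substack{y\in\{0,1\}\\ L-h(n)+1\le r+y\le U}}\Big\{p_n(F_n-k)y+\sum_{m\in n+\,\cap\,\mathcal D}W_m(r+y,k)\Big\}.$$

Up to the factor $p_n$, the function $W_n(r,\cdot)$ is the value of a buyer's problem on $\mathcal D_n$ with integer bounds $\max\{0,L-r\}$ and $\min\{h(n),U-r\}$. By Theorem 1 it has at most $|\mathcal D_n|$ kinks.

Store each function as the ordered list of its affine pieces. The sums in the recursion are formed by sorting the kinks, and the maximum by one pass through two lists. This takes $O(|\mathcal D_n|\log(N+1))$ operations for each pair $(n,r)$. There are at most $T$ levels per node, and $\sum_n|\mathcal D_n|\le TN$.

Each affine piece has the form $\sum_{m\in J}p_m(F_m-k)$ with $J\subseteq\mathcal D$, and each kink is the intersection of two such pieces. All numbers therefore have polynomial length. □

### 4.2 One linear program per cell

We return to the original units. The only nonlinear term in the seller's constraints is the product $k\,q_{s-}$. On every cell, one of its two factors is constant.

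For an open cell $I$, Proposition 1 shows that the vector $Q^I=(q_{s-})_{s\in\mathcal S}\ge0$ is the same for all $y\in Y_I$. We put $\zeta^I(k,y)=kQ^I-Cy$. For a cell $I=\{\kappa\}$ we put $\zeta^I(k,y)=\zeta(\kappa,y)$. In both cases $\zeta^I$ is linear in $(k,y)$ and equals $\zeta$ on $\bar I\times Y_I$.

For any fixed $k_I\in I$, the face $Y_I$ is obtained from $Y$ by adding the inequality $\sum_np_n(F_n-k_I)y_n\ge V(k_I)$. Hence

$$\min_{k,y,x,a,z}\left\{k\ \middle|\ \begin{array}{l}k\in\bar I,\quad k\ge k_1,\quad y\in Y_I,\quad Ax\le b,\quad z\ge0,\\[2pt] a\mathbf 1-\Pi x-z\le\zeta^I(k,y),\quad a-\frac1\alpha p^Tz\ge\rho\end{array}\right\} \tag{8}$$

is a linear program. This leads to the algorithm in Table 1.

**Table 1** Exact algorithm for the behavioral pricing problem

```
compute V and the critical strikes (Proposition 4)
for each cell I, from left to right
    if I is open, obtain Q^I from one solution of (1) at a point of I
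    solve the linear program (8)
    if it is feasible, return its optimal value
end for
return "no acceptable strike price"
```

**Theorem 2** *The algorithm in Table 1 solves the behavioral pricing problem of Sect. 2 exactly and in polynomial time. It uses at most $2B+1\le6N+1$ programs (8), and at most $2M(U-L)+1$ if $L$ and $U$ are integers. The set $\mathcal K$ is a union of at most $B+1$ closed intervals, and solving (8) for all cells determines it completely.*

*Proof* Let $K_I$ be the projection of the feasible set of (8) onto the variable $k$. It is a closed interval, possibly empty. By (2) and (3), $K_I\subseteq\mathcal K$. Conversely, an acceptable price $k$ lies in some cell $I$, and $Y^\star(k)=Y_I$ gives $k\in K_I$. Thus $\mathcal K=\bigcup_IK_I$. Since the cells are ordered, the first feasible program has value $k^\star$.

For an open cell we have $Q^I\ge0$, so increasing $k$ within $\bar I$ preserves feasibility. A nonempty $K_I$ therefore extends from the value of (8) to the right end of $\bar I$. In particular, it contains a critical strike unless $I$ is the last cell. This proves the assertions about $\mathcal K$.

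The bounds on the number of programs follow from Theorem 1. By Proposition 4, the critical strikes, the points $k_I$ and the values $V(k_I)$ can be computed in polynomial time. The vectors $Q^I$ come from at most $B+1$ programs (1). Hence each program (8) has polynomial length and is solved in polynomial time. □

*Remark 1* The computation of $k^\star$ only uses that the seller's constraints are linear in $\zeta$, $y$ and the seller's own variables. It therefore covers the polyhedral acceptability functionals and the linear market depth constraints of [6, Remark 5]. Index-coupled contracts are covered by subtracting the index term from $S_n$.

*Remark 2* Suppose that the local bounds depend on the stage, and that their widths $w_0,\dots,w_{T-1}$ are positive integers of size at most $w$ in some common unit. Subtract the lower local bounds and put $h(n)=w_t+\dots+w_{T-1}$ for $n$ at stage $t$. Propositions 1–3 and the induction in Theorem 1 then hold with the same proofs. The potential is at most $wN$, so $B\le3wN$. Letting $y$ range over $\{0,\dots,w_t\}$ in the backward recursion gives a running time polynomial in $w$ and the input length.

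### 4.3 The Newton-type iteration

The method of [6] can pass over many cells without solving the seller's problem, which is useful for large portfolios. We formulate it so that it also covers nonunique responses.

Let the iterate $k_i$ lie in the cell $I$. Then $\Phi(k_i)$ is the value of the linear program

$$\max_{y,x,a,z}\Big\{a-\tfrac1\alpha p^Tz:\ a\mathbf 1-\Pi x-z\le\zeta^I(k_i,y),\ Ax\le b,\ z\ge0,\ y\in Y_I\Big\}. \tag{9}$$

Take an optimal basic solution of its dual, and let $\lambda_i$ be the multipliers of the first group of constraints. Dual feasibility gives $\mathbf 1^T\lambda_i=1$ and $0\le\lambda_i\le p/\alpha$, and it shows that $\beta_i=\max\{\lambda_i^T\Pi x:Ax\le b\}$ is finite. Put

$$\hat\Phi_i(k)=\beta_i+\max_{y\in Y^\star(k)}\lambda_i^T\zeta(k,y).$$

Weak duality gives $\hat\Phi_i\ge\Phi$, and strong duality gives $\hat\Phi_i(k_i)=\Phi(k_i)$. When the responses at $k_i$ and $k$ are unique, $\hat\Phi_i(k)$ is the majorant of [6, Proposition 1].

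The iteration starts at $k_1$ and stops as soon as $\Phi(k_i)\ge\rho$. Otherwise it continues with

$$k_{i+1}=\min\{k\ge k_i:\hat\Phi_i(k)\ge\rho\}. \tag{10}$$

If this set is empty, it reports $\mathcal K=\emptyset$.

**Theorem 3** *With basic dual solutions, iteration (10) solves the behavioral pricing problem using at most $(B+1)(2\sigma+3)$ iterates, where $\sigma$ is bounded by a polynomial in the input length. Its total running time is polynomial.*

*Proof* For a cell $J$, put $\ell_{i,J}(k)=\beta_i+\max_{y\in Y_J}\lambda_i^T\zeta^J(k,y)$. This function is affine in $k$. It equals $\hat\Phi_i$ on $J$, and by (2) it is at most $\hat\Phi_i$ on $\bar J$. The set in (10) is therefore a finite union of closed intervals, and it has a minimum if it is not empty.

Since $\hat\Phi_i(k_i)<\rho$ before termination, the iterates increase strictly. Since $\hat\Phi_i\ge\Phi$, no acceptable price is skipped. So the answer is correct whenever the iteration stops.

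We next bound the numbers that occur. Within one cell, the dual feasible set of (9) does not depend on $k_i$. Hence $\lambda_i$ and the coefficients of all $\ell_{i,J}$ have polynomial length, uniformly in $i$. Every iterate is $k_1$, a critical strike, or the unique solution of an equation $\ell_{i,J}(k)=\rho$. Thus the iterates have polynomial length as well.

For $k_i$ in an open cell $I$, put $\delta_i=\rho-\Phi(k_i)$ and $g_i=\lambda_i^TQ^I$. By the preceding paragraph, there is a polynomially bounded $\sigma$ such that all positive numbers among the $\delta_i$ and $g_i$ lie in $[2^{-\sigma},2^\sigma]$.

Suppose that $k_i,k_{i+1},k_{i+2}$ lie in the same open cell. Then $\delta_i,\delta_{i+1},g_i,g_{i+1}$ are positive, and $k_{i+1}-k_i=\delta_i/g_i$. The inequality $\Phi(k_i)\le\hat\Phi_{i+1}(k_i)$ reads

$$\rho-\delta_i\le\rho-\delta_{i+1}-g_{i+1}\frac{\delta_i}{g_i},\qquad\text{that is,}\qquad\frac{\delta_{i+1}}{\delta_i}+\frac{g_{i+1}}{g_i}\le1 .$$

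As in [9], it follows that $\delta_{i+1}g_{i+1}\le\delta_ig_i/4$. These products lie in $[4^{-\sigma},4^\sigma]$, so an open cell contains at most $2\sigma+2$ iterates. Each critical strike is visited at most once. This proves the bound on the number of iterates.

Each step requires solving (9) and computing $\beta_i$ and at most $2B+1$ functions $\ell_{i,J}$. All of these are linear programs of polynomial length. □

## 5 Limits of the results

Some spot prices in this section are negative. This is immaterial, since a common constant may be added to all spot and strike prices.

### 5.1 A family of worst cases

**Proposition 5** *For every $m\ge2$ there is an instance with $T=2$ and $N=m+1$ that has the following properties. For one threshold, $\mathcal K$ has $m$ connected components. For another, $\mathcal K$ is not empty and iteration (10) uses $N$ iterates.*

*Proof* The root has $m$ equally likely successors $i=1,\dots,m$, each with spot price $-1$. Node $i$ has two equally likely successors with prices $F_i+\xi$, where $\xi=\pm1$ and $F_i=i/(8m^2)$. The local bounds are $0$ and $1$, and the global bounds $0$ and $2$ are redundant. The seller's portfolio is fixed and pays $\gamma_i\xi$ in branch $i$, where $\gamma_i=1/2$ for $i<m$ and $\gamma_m=0$. Let $\alpha=1/2$ and $k_1=0$.

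For $k\ge0$ the buyer orders nothing at the root, and $0\le V(k)\le1/(8m)$. The order $y_i$ is $1$ for $k<F_i$, is $0$ for $k>F_i$, and is arbitrary for $k=F_i$. The seller's payoff in branch $i$ is

$$(k-F_i)y_i+(\gamma_i-y_i)\xi .$$

In every branch, one of these two payoffs is nonpositive and the other is nonnegative. Hence the average value-at-risk is $-V(k)-\frac1m\sum_i|\gamma_i-y_i|$, and

$$\Phi(k)=-V(k)-\frac12+\frac1{2m}\cdot\begin{cases}1&\text{if }k\ge F_m,\\ 0&\text{if }k\in\{F_1,\dots,F_{m-1}\},\\ -1&\text{otherwise.}\end{cases}$$

For $\rho=-\frac12-\frac1{4m}$ this gives $\mathcal K=\{F_1,\dots,F_{m-1}\}\cup[F_m,\infty)$.

Now let $\rho=-\frac12+\frac1{4m}$, so that $k^\star=F_m$. Suppose that the current iterate is $j/(8m^2)$ with $0\le j<m$. Program (9) has a solution with $a=0$, and with $y_j=1/2$ if $j\ge1$.

In each branch $i\ne j$, one payoff is strictly negative and the other strictly positive. By complementary slackness their multipliers are $1/m$ and $0$. If $j\ge1$, the two multipliers of branch $j$ sum to $1/m$, and they are equal because $y_j$ lies strictly between its bounds. The majorant is therefore

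$$\hat\Phi(k)=-V(k)+\frac1m\max_{y\in Y^\star(k)}\sum_{i=1}^m\operatorname{sign}(i-j)\,(\gamma_i-y_i).$$

It is at most $-1/2$ from the current iterate up to, but excluding, $F_{j+1}$. At $F_{j+1}$, the choice $y_{j+1}=0$ increases the sum by one. Thus

$$\hat\Phi(F_{j+1})\ge-\frac1{8m}-\frac12-\frac1{2m}+\frac1m>\rho .$$

The iterates are consequently $0,F_1,\dots,F_m$. □

*Remark 3* For the first threshold, the optimal price $F_1$ is acceptable only with a fractional order $y_1$. A search restricted to vertex solutions of [LL] would return $F_m$. This is why (8) and (9) optimize over the whole face $Y_I$.

### 5.2 The influence of tie-breaking

A more cautious seller may require every optimal response to be acceptable. This leads to the *pessimistic price*

$$k^-=\inf\Big\{k\ge k_1:\ \min_{y\in Y^\star(k)}\Psi(\zeta(k,y))\ge\rho\Big\}.$$

**Proposition 6** *If the buyer's response is unique at every noncritical strike, then $k^-$ can be computed in polynomial time. Without this assumption, computing $k^-$ is NP-hard, even for $T=3$ and a seller with no other portfolio.*

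*Proof* Under the uniqueness assumption, the two notions of acceptability agree on the open cells. Suppose that a critical strike is pessimistically acceptable, and let $I$ be the open cell to its right. By (2), the response belonging to $I$ is acceptable at that strike. Since $Q^I\ge0$, it stays acceptable throughout $I$. Hence $k^-$ is the infimum of the noncritical points of $\mathcal K$, and Theorem 2 applies.

For hardness we use the NP-complete PARTITION problem [5], in the following form. Given positive rationals $p_1,\dots,p_m$ with sum $1$, decide whether some subset has sum $1/2$.

Give the root $m$ successors with these probabilities and with spot price $-1$. At stage 2 the price is $3$, $0$ or $-3$, with conditional probabilities $\frac14,\frac12,\frac14$. At stage 3 it is $2$, $0$ or $-4$, with conditional probabilities $\frac12,\frac14,\frac14$. Both distributions have mean zero. Take local bounds $0$ and $1$, global bounds $y^{(L)}=y^{(U)}=1$, and $\alpha=3/8$, $\rho=0$, $k_1=0$.

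The buyer's objective is $-y_0-k$. For every $k$, the optimal strategies are therefore those that order nothing at the root, any amount $y_i\in[0,1]$ at node $i$, and the remainder one stage later. The seller's payoff is $k-X$ with $X=Cy$.

By concavity, the least acceptable response is attained at a point with all $y_i\in\{0,1\}$. For such a point put $\mu=\sum_ip_iy_i$. The positive values of $X$ are $3$ and $2$, with probabilities $\mu/4$ and $(1-\mu)/2$, and $\mathbb P(X\ge0)=3/4$. We have

$$AV@R_{3/8}(k-X)=k-\min_v\Big\{v+\tfrac83\,\mathbb E(X-v)^+\Big\}.$$

The function in braces decreases for $v<0$, is affine on $[0,2]$, and increases for $v>2$. Its minimum is

$$\min\Big\{\frac83-\frac23\mu,\ 2+\frac23\mu\Big\}=\frac73-\frac23\Big|\mu-\frac12\Big|.$$

The price $k^-$ is the largest of these numbers over all $y\in\{0,1\}^m$. It equals $7/3$ exactly if the partition exists. □

### 5.3 Conclusion

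The behavioral pricing problem of [6] belongs to an NP-hard class, but it is itself solvable in time polynomial in the size of the scenario tree and the portfolio data. Two properties of the buyer's problem account for this. The number of critical strikes is linear in the number of nodes, and between two critical strikes the total consumption in every scenario is fixed. The count is exact for integer normalized bounds. We do not know whether the factor 3 for fractional bounds is best possible. The proofs use the buyer's risk neutrality, and we leave open the complexity of pricing against a risk averse buyer.
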